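# Are Biuniform Quantizers Optimal for Closed Curves?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The circle and the ramp are benchmark sources for lossy compressors built from artificial neural networks (ANNs). Their entropy-distortion functions were previously characterized as infinite-dimensional, nonconvex programs. We solve both programs at every distortion: the only optimal encoders cut the phase into equal arcs and at most one shorter arc. The same encoders are optimal for a broad class of closed curves in Hilbert space, and for every Rényi order in $(0,1]$. The ramp under Shannon entropy lies on the boundary of this result in both respects. We also find the exact tradeoff for the two-dimensional sphere up to one bit, and for every randomly shifted, piecewise smooth waveform at high rates. Finally, we determine how steep a scalar analysis transform must be to compress the circle near-optimally.

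## I. Introduction

To tell whether a trained compressor is optimal, one needs sources whose optimal performance is known. Wagner and Ballé [2] supplied one, the sawbridge, whose realizations trace an open curve in function space. Bhadane, Wagner, and Ballé [1] then studied two closed curves, the circle and the ramp, and found experimentally that ANN-based compressors fall short on both. These two sources continue to serve as benchmarks [3].

The main theorems of [1, Thms. 3 and 5] show that the quantization cells may be taken to be arcs. The lengths of the arcs are left as the unknowns of an infinite-dimensional program. That paper bounds the program from below by duality and from above with *biuniform* partitions, in which all arcs but one are equal. It suggests that such partitions are optimal but does not prove it. As we show, the two bounds can agree only at a countable set of distortions.

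We prove that biuniform partitions are the unique optimizers at every rate. The theorem covers a class of sources that we call *convex loops*. It includes the circle, the ramp, blurred ramps, and randomly shifted square and triangle waves. The analogous result for an interval, due to György and Linder [4], needs a convexity property that fails for every closed curve considered here. We replace it with an inequality for three cells, which holds because their lengths sum to at most one.

## II. Preliminaries

Let $\mathbb T=\mathbb R/\mathbb Z$, with Lebesgue measure $\mu$, and let $|u|$ be the distance from $u$ to $0$. The *phase* $V$ is uniform on $\mathbb T$. Logarithms are natural, and $\operatorname{sinc}x=(\sin x)/x$, with $\operatorname{sinc}0=1$. Our first definition follows [1].

**Definition 1.** An *encoder* for a Hilbert-space-valued source $X$ is a measurable map $f$ into a countable set. With $p_i=\Pr(f(X)=i)$, put
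$$H(f)=-\sum_i p_i\log p_i,\qquad D(f)=\mathbb E\|X-\mathbb E[X\mid f(X)]\|^2 .$$
The *entropy-distortion function* is $E(D)=\inf\{H(f):D(f)\le D\}$.

We also use the Rényi entropy $H_\alpha=(1-\alpha)^{-1}\log\sum_ip_i^\alpha$, with $H_1=H$.

**Definition 2.** A *loop* is a source $X=\gamma(V)$, where $\gamma$ is a continuous injection of $\mathbb T$ into a real Hilbert space and
$$\psi(u)=\|\gamma(v+u)-\gamma(v)\|^2$$
does not depend on $v$. We call $\psi$ the *profile*.

Note that $\psi(u)=\psi(1-u)$. Any $g\in L^2(\mathbb T)$ with least period one gives a loop $t\mapsto g(t+V)$. Two examples are central.

- The *circle* has $\gamma(v)=(\cos2\pi v,\sin2\pi v)$ and profile $4\sin^2\pi u$.
- The *ramp* has $g(t)=(t\bmod1)-\frac12$. Its profile is $w(u)=u(1-u)$ for $0\le u\le1$.

An encoder for a loop partitions $\mathbb T$ into cells $S_i$. We ignore null sets. Then $D(f)=\sum_i\Delta(S_i)$, where
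$$\Delta(S)=\min_c\int_S\|\gamma(v)-c\|^2dv=\frac1{2\mu(S)}\iint_{S\times S}\psi(u-v)\,du\,dv. \tag{1}$$
For an arc of length $p$, this cost and its derivative are
$$\varphi(p)=\frac1p\int_0^p(p-u)\psi(u)\,du,\qquad G(p)=\varphi'(p)=\frac1{p^2}\int_0^pu\psi(u)\,du=\int_0^1t\psi(pt)\,dt, \tag{2}$$
with $\varphi(0)=0$.

**Definition 3.** For $0<b\le1$, let $K=\lfloor1/b\rfloor$ and $a=1-Kb\in[0,b)$. An encoder is *$b$-biuniform* if its cells are $K$ arcs of length $b$ and, when $a>0$, one arc of length $a$. Its entropy and distortion are
$$h(b)=-Kb\log b-a\log a,\qquad d(b)=K\varphi(b)+\varphi(a).$$
Its Rényi entropy is denoted by $h_\alpha(b)$.

## III. Convex Loops

Call a loop *convex* if $\psi=\Phi\circ w$ for some convex, strictly increasing function $\Phi$ on $[0,\frac14]$. The term refers to the profile, not to the shape of the curve.

### A. The Optimal Tradeoff

**Theorem 4.** Consider a convex loop, and let $0<\alpha\le1$ and $0<b\le1$. If $H_\alpha(f)\le h_\alpha(b)$, then $D(f)\ge d(b)$, with equality if and only if $f$ is $b$-biuniform.

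In particular, $E(D)=0$ for $D\ge\varphi(1)$, and for $0<D<\varphi(1)$,
$$E(D)=h(b),\quad\text{where $b$ is the unique solution of } d(b)=D. \tag{3}$$

*Proof.* Let $\ell(p)=\log p$ if $\alpha=1$, and $\ell(p)=p^{\alpha-1}/(\alpha-1)$ otherwise. This function is strictly increasing. Writing $\ell_x$ for $\ell(x)$, define, for $0<x<y<z$ and any function $F$,
$$\Lambda[F]=(\ell_z-\ell_y)F(x)-(\ell_z-\ell_x)F(y)+(\ell_y-\ell_x)F(z).$$
The functional $\Lambda$ is linear and vanishes on constants. It is positive when $F$ is a strictly convex function of $\ell$. Although $G$ is not such a function, we will show in Steps 2 and 3 that
$$\Lambda[G]>0\quad\text{whenever }0<x<y<z\text{ and }x+y+z\le1. \tag{4}$$

*Step 1: arcs are the best cells.* We claim that, for $p=\mu(S)>0$,
$$\Delta(S)\ge\varphi(p),\quad\text{with equality only if $S$ is an arc.} \tag{5}$$
This step uses only the double integral in (1) and the fact that $\psi$ is continuous and strictly increasing in $|u|$.

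Let $A=[-p/2,p/2]$. The rearrangement inequality on the circle [5], [6] states that, for every bounded nonincreasing $k$,
$$\iint_{S\times S}k(|u-v|)\,du\,dv\le\iint_{A\times A}k(|u-v|)\,du\,dv .$$
Let $\delta(r)\ge0$ be the right side minus the left side when $k=1_{[0,r]}$. It is continuous in $r$. Since $\psi(u)=\int_0^{1/2}1(|u|>r)\,d\psi(r)$,
$$2p\,(\Delta(S)-\varphi(p))=\int_0^{1/2}\delta(r)\,d\psi(r)\ge0 .$$

Equality forces $\delta\equiv0$, so that $|u-v|$ has the same distribution on $S\times S$ as on $A\times A$. Integrating $\cos2\pi(u-v)$ then gives $|\int_Se^{2\pi iv}dv|=\int_A\cos2\pi v\,dv$. Rotate $S$ to make $\int_Se^{2\pi iv}dv$ real and nonnegative. Then
$$\int_{\mathbb T}(1_A-1_S)(\cos2\pi v-\cos\pi p)\,dv=0 .$$
The integrand is nonnegative, and its second factor is nonzero almost everywhere. Hence $S=A$.

*Step 2: inequality (4) for the ramp.* When $\psi=w$, the function $G$ is $G_w(p)=p/3-p^2/4$. There is a constant $c_\alpha>0$ such that
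$$\frac{\ell_y-\ell_x}{y-x}=c_\alpha\int_0^\infty\frac{t^{\alpha-1}\,dt}{(x+t)(y+t)} .$$
For $\alpha=1$ this follows by partial fractions. For $\alpha<1$ it follows from $\int_0^\infty t^{\alpha-1}(x+t)^{-1}dt=\pi x^{\alpha-1}/\sin\pi\alpha$.

Put $m=(x+y+z)/3\le\frac13$ and $P(t)=(x+t)(y+t)(z+t)$. Since
$$\Lambda[F]=(\ell_y-\ell_x)(F(z)-F(y))-(\ell_z-\ell_y)(F(y)-F(x)),$$
we obtain
$$\begin{aligned}
\frac{\Lambda[G_w]}{c_\alpha(y-x)(z-y)}
&=\int_0^\infty\frac{t^{\alpha-1}}{P(t)}\Big[(z+t)\Big(\frac13-\frac{y+z}4\Big)-(x+t)\Big(\frac13-\frac{x+y}4\Big)\Big]dt\\
&=\frac{z-x}4\int_0^\infty\frac{t^{\alpha-1}}{P(t)}\Big(\frac43-3m-t\Big)dt\\
&\ge\frac{z-x}4\int_0^\infty\rho(t)\,\frac{m-t}{(m+t)^3}\,dt,
\end{aligned}$$
where $\rho(t)=t^{\alpha-1}(m+t)^3/P(t)$. By the arithmetic-harmonic mean inequality,
$$\frac{\rho'(t)}{\rho(t)}=\frac{\alpha-1}t+\frac3{m+t}-\frac1{x+t}-\frac1{y+t}-\frac1{z+t}<0 .$$
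The function $(m-t)/(m+t)^3$ has antiderivative $t/(m+t)^2$, so it integrates to zero. We may therefore replace $\rho(t)$ by $\rho(t)-\rho(m)$ in the last integral. The integrand is then positive for all $t\ne m$, and so $\Lambda[G_w]>0$.

*Step 3: inequality (4) for every convex loop.* We have $x<y<\frac12$ and $z<1-y$. Let $s\mapsto B_0+B_1s$ be the affine function that agrees with $\Phi$ at $w(x)$ and $w(y)$. Then $B_1>0$. Put $r=\psi-B_0-B_1w$.

By convexity of $\Phi$, we have $r\ge0$ on $(0,x)$ and $r\le0$ on $(x,y)$. We also have $r\ge0$ on $(y,z)$, because $z<1-y$ gives $w(u)\ge w(y)$ there. From (2),
$$\Lambda[G]=B_1\Lambda[G_w]+\int_0^zu\,r(u)\,k(u)\,du,$$
where
$$k(u)=\frac{\ell_z-\ell_y}{x^2}1(u<x)-\frac{\ell_z-\ell_x}{y^2}1(u<y)+\frac{\ell_y-\ell_x}{z^2}.$$
By inspection, $k>0$ on $(y,z)$ and $k<0$ on $(x,y)$. On $(0,x)$, $k$ equals $\Lambda[p^{-2}]$. This is positive because $d(p^{-2})/d\ell=-2p^{-1-\alpha}$ is strictly increasing. Thus $rk\ge0$ throughout, and (4) follows from Step 2.

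*Step 4: monotonicity in $b$.* The functions $h_\alpha$ and $d$ are continuous. On $(\frac1{K+1},\frac1K)$ we have $0<a<b\le1-a$. There $h_\alpha'(b)$ has the sign of $\ell_a-\ell_b$, which is negative, and $d'(b)=K(G(b)-G(a))$.

By (2), $G(a)<\psi(a)/2$. Also $\psi\ge\psi(a)$ on $[a,b]$. Therefore
$$b^2G(b)\ge a^2G(a)+(b^2-a^2)\frac{\psi(a)}2>b^2G(a).$$
So $h_\alpha$ strictly decreases, while $d$ strictly increases from $d(0+)=0$ to $d(1)=\varphi(1)$.

*Step 5: the optimal lengths.* Put $R=h_\alpha(b)$. We minimize $\sum_i\varphi(p_i)$ over nonincreasing probability sequences with $H_\alpha\le R$.

Such sequences satisfy $p_i\le1/i$ and $H\le H_\alpha\le R$, so $\sum_{i>n}p_i\le R/\log n$ for $n\ge2$. The feasible set is thus relatively compact in the $\ell^1$ norm, and it is closed by Fatou's lemma. Since $\varphi$ is Lipschitz, a minimizer exists.

Suppose that a minimizer has three positive entries $x\le y<z$. We vary them while fixing their sum and $H_\alpha$. Differentiating the two constraints gives
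$$dx+dy+dz=0,\qquad \ell_x\,dx+\ell_y\,dy+\ell_z\,dz=0 .$$
Since $\ell_y\ne\ell_z$, the implicit function theorem gives a smooth curve of solutions parametrized by $x$, with tangent direction
$$(\ell_z-\ell_y,\ -(\ell_z-\ell_x),\ \ell_y-\ell_x). \tag{6}$$
When $x$ is lowered slightly, $y$ rises, so the order becomes $x<y<z$. Along this part of the curve, (4) gives
$$\frac{d}{dx}\big[\varphi(x)+\varphi(y)+\varphi(z)\big]=\frac{\Lambda[G]}{\ell_z-\ell_y}>0 .$$
Lowering $x$ and re-sorting the sequence therefore lowers the objective, which is a contradiction.

It follows that at most one positive entry of a minimizer is smaller than the largest entry $b'$. The minimizer thus consists of the $b'$-biuniform lengths. By Step 4, feasibility gives $b'\ge b$, and minimality then gives $b'=b$.

Together with (5), this shows that $D(f)\ge\sum_i\varphi(p_i)\ge d(b)$, with equality exactly for $b$-biuniform encoders. In particular, no encoder has both $D(f)\le d(b)$ and $H(f)<h(b)$. This proves (3). ∎

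### B. Examples

A loop is convex whenever $\psi'$ is positive and concave on $(0,\frac12)$. Indeed, for $0<u<v<\frac12$, concavity and positivity give
$$\psi'(v)\ge\psi'(u)\,\frac{1-2v}{1-2u}.$$
Hence $\Phi'(w(u))=\psi'(u)/(1-2u)$ is positive and nondecreasing. The criterion covers the following sources.

| Source | $\psi'(u)$ on $(0,\frac12)$ |
|---|---|
| Ramp | $1-2u$ |
| Circle | $4\pi\sin2\pi u$ |
| Square wave with values $\pm1$ | $8$ |
| Triangle wave with slopes $\pm1$ | $2u(1-2u)$ |

It also covers blurred edges. Convolve the ramp with a bounded, nonconstant probability density $\kappa$ that is nonincreasing in $|t|$. The resulting waveform has derivative $1-\kappa$, so $\psi''=2(\kappa*\kappa-1)$. Writing $\kappa$ as a mixture of indicators of centered arcs shows that $\kappa*\kappa$ is nonincreasing on $[0,\frac12]$. Thus $\psi'$ is concave there. It vanishes at both endpoints and is not identically zero, so it is positive in between.

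## IV. The Circle and the Ramp

### A. The Optimal Tradeoff

**Theorem 5.** The entropy-distortion functions $E_{\rm c}$ of the circle and $E_{\rm r}$ of the ramp are given by (3), with
$$d_{\rm c}(b)=1-Kb\operatorname{sinc}^2(\pi b)-a\operatorname{sinc}^2(\pi a),\qquad d_{\rm r}(b)=\frac{Kb^2(2-b)+a^2(2-a)}{12},$$
respectively. Each is strictly concave on $[d(\frac1{K+1}),d(\frac1K)]$ for every $K\ge1$.

*Proof.* Evaluating (2) gives $\varphi(p)=p(1-\operatorname{sinc}^2\pi p)$ for the circle and $\varphi(p)=p^2(2-p)/12$ for the ramp. The formulas then follow from Theorem 4. For concavity, it suffices to show that on each interval $d$ is a strictly concave function of $h$, since this function is decreasing.

First let $K=1$, and put $W=b(1-b)$. Then
$$h=\log2-\sum_{k\ge1}\frac{(1-4W)^k}{2k(2k-1)}$$
is increasing and strictly concave in $W$. So $W$ is strictly convex in $h$. Using Euler's product for the sine,
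$$d_{\rm r}=\frac{1-W}{12},\qquad d_{\rm c}=1-\frac{\sin^2\pi b}{\pi^2W}=1-W\prod_{k\ge1}\Big(1+\frac W{k(k+1)}\Big)^2 .$$
Both are concave and strictly decreasing in $W$, and hence strictly concave in $h$.

Now let $K\ge2$, and put
$$\sigma=-\frac{d'(b)}{h'(b)}=\frac{G(b)-G(a)}{\log(b/a)}>0,\qquad F(p)=G'(p)-\frac\sigma p .$$
Differentiation gives $\sigma'(b)\log(b/a)=F(b)+KF(a)$.

The function $G'(p)=\int_0^1t^2\psi'(pt)\,dt$ is concave on $(0,\frac12]$, so $F$ is strictly concave on $[a,b]$. Since $\int_a^bF=0$, we have $F(a)+F(b)<0$. Applying (4) with $\alpha=1$ to $(x,a,b)$ and letting $x\uparrow a$ gives $F(a)\le0$. Hence $\sigma'(b)<0$. The slope $-\sigma$ is therefore strictly decreasing in $h$. ∎

The duality bounds of [1] are convex in $D$. By Theorem 5, they are strictly below $E(D)$ whenever $0<D<\varphi(1)$ and $D$ is not one of the values $d(1/K)$.

### B. ANN Performance

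ANN-based compressors are trained on the objective $H+\lambda D$, with $\lambda>0$. By Theorems 4 and 5, every encoder that globally minimizes this objective has $K$ equal arcs, for some $K$.

Some values of $K$ never occur. Consider the ratio $(d(1)-d(1/K))/\log K$.

- For the circle, it is about $0.585$ at $K=2$ and $0.623$ at $K=3$. So the point $K=2$ lies strictly above the chord joining $K=1$ to $K=3$.
- For the ramp, twelve times the ratio is about $0.3607$, $0.4046$, and $0.4058$ at $K=2,3,4$. So the points $K=2,3$ lie strictly above the chord joining $K=1$ to $K=4$.

As $\lambda$ grows, the optimal rate thus skips all of $(0,\log3)$ for the circle and all of $(0,\log4)$ for the ramp.

For the circle with a scalar latent, [1] attributes the observed loss to an analysis transform that is not steep enough. We can now quantify this loss. Call $f$ an *$L$-Lipschitz scalar encoder* if $f(X)=\lfloor g(V)\rfloor$ for an $L$-Lipschitz function $g:\mathbb T\to\mathbb R$. An analysis transform $\mathbb R^2\to\mathbb R$ with Lipschitz constant $L/(2\pi)$, followed by rounding, is of this type. Let $D_{\rm c}(R)$ be the least distortion of any encoder with entropy at most $R$, so that $D_{\rm c}(h(b))=d_{\rm c}(b)$.

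**Theorem 6.** For the circle, every $L$-Lipschitz scalar encoder with $D(f)\le10^{-3}$ satisfies
$$D(f)\ge D_{\rm c}(H(f))+\frac1{16L\sqrt{D(f)}}. \tag{7}$$
Conversely, if $K\ge3$ and $L\ge2K$, some $L$-Lipschitz scalar encoder has $H(f)=\log K$ and $D(f)\le D_{\rm c}(\log K)+4K/L$.

*Proof.* Since $0\le\operatorname{sinc}\pi p\le1-p^2$ on $[0,1]$, we have $\varphi(p)\ge p^3$. By (5), every cell $S_k$ therefore has probability $p_k\le0.1$. Also $G(p)\le\pi^2p^2<0.1$ for $p\le0.1$.

Call $k$ *central* if both $\Pr(f<k)$ and $\Pr(f>k)$ exceed $\frac14$. The central cells have total probability at least $1-2(\frac14+0.1)=0.3$. If there are $M$ of them, Hölder's inequality gives
$$D(f)\ge\sum_kp_k^3\ge\frac{0.027}{M^2}. \tag{8}$$

Fix a central $k$, and write the centroid of its cell as $c_k=s\gamma(v_k)$ with $s\ge0$. The arc $A=\{v:|v-v_k|\ge\frac18\}$ has length $\frac34$, so it meets both $\{g<k\}$ and $\{g\ge k+1\}$. Because $g$ is $L$-Lipschitz, $A$ contains an open interval $I$ of length $1/L$ on which $k<g<k+1$. On $A$,
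$$\|\gamma(v)-c_k\|^2\ge1-\sqrt2\,s+s^2\ge\tfrac12 .$$
Splitting $S_k$ into $I$ and $S_k\setminus I$ and using (5),
$$\Delta(S_k)\ge\frac1{2L}+\varphi\Big(p_k-\frac1L\Big)\ge\varphi(p_k)+\frac{0.4}L .$$
Now sum over $k$, using (5) for the remaining cells. Theorem 4, applied to arcs of lengths $p_k$, gives $\sum_k\varphi(p_k)\ge D_{\rm c}(H(f))$. Hence $D(f)\ge D_{\rm c}(H(f))+0.4M/L$. Since $0.4\sqrt{0.027}>\frac1{16}$, inequality (7) follows from (8).

For the converse, lay out consecutive arcs $A_1,\dots,A_K,I_{K-1},\dots,I_2$. Each $I_k$ has length $1/L$. The arcs $A_1$ and $A_K$ have length $1/K$, and the other $A_k$ have length $1/K-1/L\ge1/L$.

For $1<k<K$, let $g$ rise linearly from $k$ to $k+1$ on $A_k$ and fall linearly from $k+1$ to $k$ on $I_k$. Let $g=K$ on $A_K$. On $A_1$, let $g$ dip slightly below $2$ and return to $2$. Then $g$ is $L$-Lipschitz and every cell has probability $1/K$. Reconstructing cell $k$ at the centroid of $A_k$ gives distortion at most $K\varphi(1/K)+4K/L$. ∎

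We have $D_{\rm c}(\log K)\sim\pi^2/(3K^2)$. So, as $K\to\infty$, Lipschitz scalar encoders of rate at most $\log K$ can come within a factor $1+o(1)$ of the optimal distortion if and only if $L/K^3\to\infty$. Moreover, with no rate constraint, their least distortion is $\Theta(L^{-2/3})$ as $L\to\infty$. The lower bound follows from (7), and the upper bound from taking $K\approx L^{1/3}$. The lower bounds hold for every architecture and training method.

## V. The Sphere

The solution for the ramp also yields an exact result for a surface.

**Theorem 7.** Let $X$ be uniform on the unit sphere in $\mathbb R^3$. Its entropy-distortion function satisfies $E_{\rm s}(D)\ge E_{\rm r}(D/12)$ for all $D>0$. Equality holds for $\frac34\le D\le1$, where
$$E_{\rm s}(D)=-b\log b-(1-b)\log(1-b),\qquad b=\frac{1+\sqrt{4D-3}}2 .$$

*Proof.* By Archimedes' theorem, $\langle X,e\rangle$ is uniform on $[-1,1]$ for every unit vector $e$. The centroid of a cell of probability $p$ therefore has norm at most $1-p$, with equality for a cap. Hence
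$$D(f)\ge\sum_ip_i\big(1-(1-p_i)^2\big)=\sum_ip_i^2(2-p_i).$$
The right side is twelve times the distortion of the ramp under arcs of lengths $p_i$. This proves the bound.

For $\frac34\le D\le1$, the optimal lengths for the ramp at distortion $D/12$ are $b$ and $1-b$, where $1-b(1-b)=D$. The complement of a cap is again a cap, so a cap of probability $b$ and its complement attain the bound. ∎

## VI. Beyond Convex Loops

Theorem 4 becomes false if we raise the Rényi order above one, or if we bend the ramp's profile in the concave direction by any amount.

**Theorem 8.** Suppose that either

1. the source is the ramp and $\alpha>1$; or
2. $\alpha=1$ and the source is a loop with $\psi=\Phi\circ w$, where $\Phi$ is increasing, strictly concave, and $C^1$ on $(0,\frac14)$.

Then, for all $b>\frac13$ sufficiently close to $\frac13$, some partition into three arcs has $H_\alpha=h_\alpha(b)$ and distortion less than $d(b)$.

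*Proof.* We first show that $dG/d\ell=p^{2-\alpha}G'(p)$ has a negative derivative at $p=\frac13$. In the first case $G'(p)=\frac13-\frac p2$, and the derivative equals $3^{\alpha-1}(1-\alpha)/6<0$.

In the second case, integration by parts in (2) gives $pG'(p)=p^{-2}\int_0^pu^2\psi'(u)\,du$. Put $c=\Phi'(\frac29)$. Then $\psi'(\frac13)=c/3$, while $\psi'(u)>c(1-2u)$ for $0<u<\frac13$. The derivative is therefore
$$\psi'(\tfrac13)-54\int_0^{1/3}u^2\psi'(u)\,du<\frac c3-54c\int_0^{1/3}u^2(1-2u)\,du=0 .$$

In both cases $G$ is a strictly concave function of $\ell$ near $\frac13$, so $\Lambda[G]<0$ there. Start at $(x,y,z)=(1-2b,b,b)$. Since $x<y$, the curve with tangent (6) can be parametrized by $z$. Raising $z$ slightly produces $x<y<z$, preserves $H_\alpha$, and changes the distortion at the rate $\Lambda[G]/(\ell_y-\ell_x)<0$. ∎

The second case includes $\psi=w^\beta$ for every $0<\beta<1$. These are profiles of loops, by Schoenberg's theorem that the $\beta$th power of a Hilbert space metric embeds isometrically in Hilbert space [7].

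At high rates, on the other hand, piecewise smoothness of the waveform is enough, even if the profile is not monotone.

**Theorem 9.** Let $g:\mathbb T\to\mathbb R$ have least period one. Suppose that $\mathbb T$ splits into finitely many arcs, on each of which $g$ is $C^1$ up to the endpoints; jumps are allowed. Then there is $D_0>0$ such that, for the loop $g(\cdot+V)$ and all $0<D<D_0$, formula (3) holds and only $b$-biuniform encoders are optimal.

*Proof.* As a distribution, $g'=g_0+\sum_jc_j\delta_{t_j}$ with $g_0$ bounded, and $\psi''$ is twice the autocorrelation of $g'$. If $g$ has a jump, then $\psi'(0+)=\sum_jc_j^2>0$ and $\psi''$ is bounded on a punctured neighborhood of $0$. Otherwise $\psi''$ is continuous, $\psi'(0)=0$, and $\psi''(0)=2\|g_0\|^2>0$. In either case $u\psi'(u)$ is positive and strictly increasing on some $(0,u_0]$, with $u_0<\frac12$.

By the last expression in (2), $G$ is then strictly increasing and strictly convex in $\log p$ on $(0,u_0]$. Thus (4) holds for $\alpha=1$ and $z\le u_0$, and $d$ is strictly increasing on $(0,u_0]$.

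Choose $0<u_1<u_0$ with $\psi(u_1)<\min_{[u_0,1/2]}\psi$. For small $\varepsilon>0$, the function
$$\tilde\psi(u)=\min\{\psi(u),\ \psi(u_1)+\varepsilon(|u|-u_1)_+\}$$
is continuous and strictly increasing in $|u|$, and it equals $\psi$ for $|u|\le u_1$. Define $\tilde\varphi$ from $\tilde\psi$ by (2). Step 1 of Theorem 4 gives $D(f)\ge\sum_i\tilde\varphi(p_i)$, with equality only if all cells are arcs.

Put $D_0=\varphi(u_1)$. Since $\tilde\varphi$ is increasing and agrees with $\varphi$ on $[0,u_1]$, any sequence with $\sum_i\tilde\varphi(p_i)<D_0$ has all its entries below $u_1$. For $D<D_0$, the equation $d(b)=D$ therefore has a unique solution, and $b<u_1$. Any minimizer of $\sum_i\tilde\varphi(p_i)$ subject to $H\le h(b)$ has value at most $D$, so its entries are also below $u_1$. Step 5 of Theorem 4 now applies to it without change. ∎

## VII. Discussion

The closest precedent for Theorem 4 is the solution of György and Linder [4] for a uniform source on an interval. Kreitmeier [8] treated Rényi constraints for that source, and Wagner and Ballé [2] used [4] to solve the sawbridge. Both [2] and [4] also show that the Lagrangian selects uniform quantizers for their sources.

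In our notation, the hypothesis of [4] is that $G$ is a convex function of $\log p$. No loop satisfies it: $G$ rises from $G(0+)=0$, yet $G'(1)=\psi(1)-2G(1)<0$ because the curve closes up. The new ingredient here is (4), which needs only three cells that fit on the curve together. The device of exchanging mass among three probabilities at fixed entropy is standard [9], [10], and the sign-change argument in Step 3 is in the style of Karlin and Novikoff [11]. For the circle and the ramp, the inequality in (5) is from [1].

Other versions of the problem for circles and spheres have been solved. Zou, Hussein, and Chen [12] treat one-shot coding of the circle with a fixed number of messages and a perception constraint. Dytso and Cardone [13] give the Shannon rate-distortion function of the sphere. Neither result determines the one-shot tradeoff under an entropy constraint. The mechanism behind Theorem 6 was identified in [1] and, for autoencoders, in [14]; see also [15]. Our addition is the pair of bounds of matching order.

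Several questions remain open. We have not determined the tradeoff for nonconvex loops at low rates, or for the sphere above one bit. Theorem 6 concerns only the circle with a scalar latent, and does not explain the loss that [1] observes for the ramp.
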